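\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{Necessary and sufficient qualification conditions\\
for weak solutions of convex vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the feasible set of a cone-constrained convex problem whose
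objective $F$ takes values in a locally convex space ordered by a cone $K$.
Dinh, Goberna, Long and L\'opez represented the $K$-epigraph of $(F+I_A)^*$ in
terms of the data, asymptotically under semicontinuity assumptions and
non-asymptotically under interiority assumptions. We replace both groups of
assumptions by necessary and sufficient conditions. The asymptotic
representation is characterized for arbitrary convex data, and it does not
require the scalarizations of $F$ to be lower semicontinuous. If $F$ is
continuous at a feasible point, or the decision space is finite-dimensional,
the non-asymptotic representation is equivalent to the existence of Lagrange
multipliers for an explicit family of scalar problems attached to the exposed
rays of the dual cone. This holds whenever these rays generate the dual cone,
as for polyhedral, second-order and semidefinite orderings. For every other
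cone the underlying scalarization principle is false. We also show that the
non-asymptotic representation may hold although each single objective has a
duality gap under a linear perturbation. Farkas-type results and optimality
conditions follow.
\end{abstract}

\noindent\textbf{Key words.} Vector optimization, conjugate mappings,
qualification conditions, exposed rays, vector Farkas lemma, Lagrange
multipliers

\smallskip
\noindent\textbf{AMS subject classifications.} 90C29, 90C46, 49N15, 52A07

\section{Introduction}

The object of this paper is the convex vector optimization problem
\[
\mathrm{(VOP)}\qquad \operatorname{WMin}\{F(x): x\in C,\ G(x)\in -S\}.
\]
Here $X,Y,Z$ are locally convex Hausdorff spaces, $C\subset X$ is convex,
$F\colon X\to Y\cup\{+\infty_Y\}$ is convex with respect to a cone $K\subset Y$
with nonempty interior, and $G\colon X\to Z\cup\{+\infty_Z\}$ is convex with
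respect to a cone $S\subset Z$. Let $A:=C\cap G^{-1}(-S)$ and let $I_A$ be its
indicator map. The weak solutions of (VOP), and those of all its linear
perturbations, can be read from the set $\epi_K(F+I_A)^*$. Our aim is to decide
exactly when this set has the \emph{asymptotic representation}
\begin{equation}\tag{AR}
\epi_K(F+I_A)^*=\cl\bigcup_{T\in\cL_+(S,K)}\epi_K(F+I_C+T\circ G)^*,
\end{equation}
and when it has the \emph{non-asymptotic representation}
\begin{equation}\tag{NR}
\epi_K(F+I_A)^*=\bigcup_{T\in\cL_+(S,K)}\epi_K(F+I_C+T\circ G)^*.
\end{equation}
The unions run over the positive operators from $Z$ to $Y$; the notation is
recalled in Section 2. Formula (NR) is equivalent to the stable vector Farkas
lemma \cite{DGLM}.

For a scalar objective, (AR) is a standard formula for closed convex data
\cite[Theorem 8.2]{Bot}, and (NR) expresses stable strong Lagrange duality (see
\cite{FLN} for data that are not closed). In the vector case, Dinh, Goberna,
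Long and L\'opez \cite[Theorem 3.7]{DGLL} proved (AR) when $C$ is closed, $G$ is
$S$-epi closed, and $y^*\circ F$ is lower semicontinuous (lsc) for every
$y^*\in Y^*$. They proved (NR) under the Slater condition or one of two
generalized interiority conditions \cite[Theorem 3.9]{DGLL}, and they gave a
second version of each formula with weakly positive operators
\cite[Theorems 3.14 and 3.15]{DGLL}. Dinh and Long later obtained asymptotic
formulas for robust problems, with $y^*\circ F$ lsc for the positive
functionals $y^*$ \cite{DL1}. They also decomposed the right-hand side of (NR)
\cite{DL2}, and extended (NR) to general perturbation mappings under a longer
list of boundedness and interiority conditions \cite{DL3}. All these hypotheses
are only sufficient. The characterizations of (NR) known to us restate it as a
vector Farkas lemma, as vector strong duality, or as the closedness of its
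right-hand side, which is in general a nonconvex set of operators and vectors.

The hypotheses of \cite{DGLL} guarantee the scalar formula for $y^*\circ F$ for
\emph{every} positive weight $y^*$. It is natural to ask how much of this is
needed. For the set-valued duality of \cite{HL}, strong duality is equivalent to
strong duality for all meaningful scalarizations. We shall see that (AR) and
(NR) behave differently. The weakest constraint qualifications of \cite{HR,SV}
answer another question, as they concern Kuhn--Tucker conditions at a fixed
point for all smooth objectives.

Section 2 collects the tools and shows that the two unions used in \cite{DGLL}
coincide for all convex data. Section 3 contains the three main results.
Theorem \ref{th:AR} computes the right-hand side of (AR) without any closedness
assumption and characterizes (AR). In particular, the semicontinuity of the
scalarizations can be replaced by the $K$-epi closedness of $F$, and in finite
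dimensions one strictly positive weight decides whether (AR) holds. Theorem
\ref{th:NR} characterizes (NR) by scalar multipliers for the exposed weights.
For $F=(f_1,\dots,f_m)$ on $\R^d$ and $K=\R^m_+$ it needs only convexity and
feasibility, and it reads as follows:
\begin{quote}
(NR) holds if and only if each problem $\inf_A(f_j-x^*)$ that has a finite
value, and a minimizing sequence with $\|F(x_n)\|=O(1+\|x_n\|)$, has a Lagrange
multiplier.
\end{quote}
This condition may hold although the scalar formula fails for every $f_j$
(Example \ref{ex:hyp}). For general spaces the characterization uses an
assumption on $K$ and a sum rule, and we show that neither can be dropped. In
fact, Theorem \ref{th:cones} determines all the cones for which our scalar
qualification condition is necessary. Sections 4 and 5 draw the consequences
for Farkas-type results and optimality conditions.

\section{Preliminaries}

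The dual spaces $X^*,Y^*,Z^*$ carry their weak$^*$ topologies, and the space
$\cL(X,Y)$ of continuous linear maps carries the topology of pointwise
convergence. We assume that $Y\ne\{0\}$, that $K$ is a closed pointed convex
cone with $\inte K\neq\emptyset$, and that $S$ is a convex cone containing $0$.
Their dual cones are $K^+$ and $S^+$. We write $y\leqq_K y'$ for $y'-y\in K$,
and $t_+:=\max\{t,0\}$.

Fix $k_0\in\inte K$ and call \emph{weights} the elements of
\[
\Delta:=\{y^*\in K^+: y^*(k_0)=1\}.
\]
We use the following standard facts. The set $\Delta$ is nonempty, convex and
compact, and $K^+=\R_+\Delta$. Weights are positive on $\inte K$, and $y\in K$
if and only if $y^*(y)\ge0$ for all $y^*\in\Delta$. Every $y\in Y$ satisfies
$y\leqq_K tk_0$ for large $t$. If $\dim Y=m<\infty$, then $\inte K^+\ne\emptyset$,
and each $y^*\in\inte K^+$ satisfies $y^*\ge c\|\cdot\|$ on $K$ for some $c>0$.
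Such a $y^*$ can also be written as
\begin{equation}\label{basis}
y^*=u_1+\dots+u_m,\quad\text{where }u_1,\dots,u_m\in K^+\text{ form a basis of }Y^*.
\end{equation}
Indeed, complete $y^*$ to a basis by $w_1,\dots,w_{m-1}$, put
$w_m:=-\sum_{j<m}w_j$, and take $u_j:=y^*/m+\delta w_j$ with small $\delta>0$.

The $K$-epigraph of $F$ is $\epi_KF:=\{(x,v):x\in\dom F,\ v\in F(x)+K\}$, where
$\dom F:=F^{-1}(Y)$. The map $F$ is \emph{$K$-convex} if this set is convex and
\emph{$K$-epi closed} if it is closed; likewise for $G$ and $S$. \emph{In the
whole paper $C$ is convex, $F$ is $K$-convex, $G$ is $S$-convex, and}
\[
A_0:=A\cap\dom F\neq\emptyset .
\]
We put $D:=C\cap\dom F\cap\dom G$. Compositions with linear maps are often
written as $y^*F$, $z^*G$, $TG$; they equal $+\infty$ wherever the inner map
does. The indicator map $I_B$ of $B\subset X$ equals $0$ on $B$ and $+\infty_Y$
elsewhere.

For $H\colon X\to Y\cup\{+\infty_Y\}$ with nonempty domain, the conjugate
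$H^*(L)$ is the weak supremum of $(L-H)(X)$, and
$\epi_KH^*:=\{(L,y)\in\cL(X,Y)\times Y:y\in H^*(L)+K\}$. We only need the
description in \cite[Lemma 3.1]{DGLL}:
\begin{equation}\label{epi}
(L,y)\in\epi_KH^*\iff H(x)-L(x)+y\notin-\inte K,\quad\forall x\in\dom H.
\end{equation}
The positive and the weakly positive operators form the sets
\begin{align*}
\cL_+(S,K)&:=\{T\in\cL(Z,Y):T(S)\subset K\},\\
\cL^w_+(S,K)&:=\{T\in\cL(Z,Y):T(S)\cap(-\inte K)=\emptyset\}.
\end{align*}
We denote by $\cE$ and $\cM$ the left-hand and the right-hand side of (NR). The
second representations of \cite{DGLL} replace $\cM$ by
\[
\cM^w:=\bigcup_{T\in\cL^w_+(S,K)}\ \bigcap_{v\in I^*_{-S}(T)}
\bigl[\epi_K(F+I_C+TG)^*+(0,v)\bigr].
\]
By \cite[Proposition 3.13]{DGLL}, $\cM\subset\cM^w\subset\cE$. By
\cite[proof of Lemma 3.11]{DGLL}, $(L,y)\in\cM^w$ if and only if
\begin{equation}\label{weak}
\exists T\in\cL_+^w(S,K):\quad F(x)+TG(x)-L(x)+y\notin T(-S)-\inte K,
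\quad\forall x\in D.
\end{equation}

The data are gathered in the convex set
\[
\Omega:=\{(x,v,z): x\in D,\ v\in F(x)+K,\ z\in G(x)+S\}.
\]
For $\Theta\subset X\times Y\times Z$ we put
$\Theta_0:=\{(x,v):(x,v,0)\in\Theta\}$. Thus $\Omega_0=\epi_K(F+I_A)$.

The next lemma rests on separation and on the classical construction of
rank-one multipliers, which is also used in \cite{BGW,DGLL}.

\begin{lemma}\label{lem:cert}
Let $(L,y)\in\cL(X,Y)\times Y$.

\noindent$(i)$ $(L,y)\in\cE$ if and only if some $y^*\in\Delta$ satisfies
$y^*(F(x)-L(x)+y)\ge0$ for all $x\in A_0$.

\noindent$(ii)$ $\cM=\cM^w$, and $(L,y)$ belongs to this set if and only if there
are $y^*\in\Delta$ and $z^*\in S^+$ with
\begin{equation}\label{cert}
y^*(F(x)-L(x)+y)+z^*G(x)\ge0,\quad\forall x\in D.
\end{equation}
In that case $(L,y)\in\epi_K(F+I_C+TG)^*$ for $T:=z^*(\cdot)k_0\in\cL_+(S,K)$.
\end{lemma}

\begin{proof}
By the separation theorem, a nonempty convex set $W\subset Y$ misses the open
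cone $-\inte K$ if and only if some weight is nonnegative on $W$. The choice
$W=\{v-L(x)+y:(x,v)\in\Omega_0\}$ gives $(i)$.

Suppose that \eqref{weak} holds. The convex set
$W=\{v+T(z)-L(x)+y:(x,v,z)\in\Omega\}$ then misses $-\inte K$. Let
$y^*\in\Delta$ be nonnegative on $W$ and put $z^*:=y^*T$. Then \eqref{cert}
holds, and $z^*\in S^+$ because $W+T(S)\subset W$. Conversely, assume
\eqref{cert} and put $T:=z^*(\cdot)k_0$. Then
$y^*(F(x)+TG(x)-L(x)+y)\ge0$ on $D$, so
$(L,y)\in\epi_K(F+I_C+TG)^*\subset\cM\subset\cM^w$.
\end{proof}

Hence every statement below about $\cM$ applies to $\cM^w$ as well.

\begin{definition}
A weight $e$ is \emph{exposed} if some $k\in K$ satisfies $e(k)=0$ and
$y^*(k)>0$ for all $y^*\in\Delta\setminus\{e\}$. We call $K$ \emph{finitely
exposed} if every weight is a finite convex combination of exposed weights.
\end{definition}

The latter means that $K^+$ is the convex hull of its exposed rays, so it does
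not depend on $k_0$. If $e$ is the only maximizer of $y^*\mapsto y^*(y)$ on
$\Delta$, then $e$ is exposed, by $k:=e(y)k_0-y$. When $\dim Y<\infty$,
Minkowski's theorem shows that $K$ is finitely exposed if and only if all the
extreme points of $\Delta$ are exposed. Polyhedral cones and the cone of
positive semidefinite matrices are therefore finitely exposed. So is the
second-order cone over any Hilbert space, for which $\Delta$ is a ball.

\begin{definition}
We say that $F$ \emph{splits on} $A$ if the following holds for all
$u_1,\dots,u_m\in K^+\setminus\{0\}$: each continuous affine function $h$ on $X$
with $h\le\sum_ju_jF$ on $A_0$ is the sum of continuous affine functions
$h_1,\dots,h_m$ on $X$ with $h_j\le u_jF$ on $A_0$.
\end{definition}

This sum rule does not depend on how $A$ is described by constraints.

\begin{lemma}\label{lem:split}
$F$ splits on $A$ if $A_0$ is finite-dimensional. It also does if $F$ is finite
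near, and continuous at, some point of $A$.
\end{lemma}

\begin{proof}
In the first case, regard the functions $u_j(F+I_A)$ on the linear hull $X_0$ of
$A_0$. They are proper and convex and have the same domain. So the conjugate of
their sum is the exact infimal convolution of their conjugates
\cite[Theorem 16.4]{Roc}, which gives $h_1,\dots,h_m$ on $X_0$. Extend
$h_1,\dots,h_{m-1}$ continuously to $X$ and put $h_m:=h-\sum_{j<m}h_j$.

In the second case, the same conjugate formula holds for $u_1F,\dots,u_mF$ and
the indicator function of $A$ \cite[Theorem 2.8.7]{Zal}. Hence
$h=g_0+g_1+\dots+g_m$ with continuous affine functions such that $g_0\le0$ on
$A$ and $g_j\le u_jF$ for $j\ge1$. Take $h_1:=g_0+g_1$ and $h_j:=g_j$ for $j>1$.
\end{proof}

\section{Characterizing the representations of $\epi_K(F+I_A)^*$}

We begin with (AR). For $U\subset X\times Y$ define
\[
U^\sharp:=\{(L,y)\in\cL(X,Y)\times Y: v-L(x)+y\notin-\inte K,\ \forall(x,v)\in U\}.
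\]
Since $\inte K$ is open, $U^\sharp$ is closed and $(\cl U)^\sharp=U^\sharp$. By
\eqref{epi}, $\cE=(\Omega_0)^\sharp$.

In \cite{DGLL} a weight is chosen first and the scalar formula is applied to it.
Below, the weight is allowed to change along the approximating net. The idea of
separating the whole epigraph, and of removing vertical hyperplanes afterwards,
comes from the Fenchel--Moreau theorem and its set-valued version \cite{Ham}.

\begin{theorem}[Characterization of the asymptotic representation]\label{th:AR}
One always has
\begin{equation}\label{closure}
\cl\cM=\bigl((\cl\Omega)_0\bigr)^\sharp .
\end{equation}
If $\cE=\emptyset$, then {\rm(AR)} holds trivially. Otherwise {\rm(AR)} holds if
and only if
\begin{equation}\label{slice}
(\cl\Omega)_0=\cl(\Omega_0).
\end{equation}
\end{theorem}

\begin{proof}
$\bullet$ Let $(L,y)\in\cM$ and take $y^*,z^*$ as in \eqref{cert}. The inequality
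$y^*(v-L(x)+y)+z^*(z)\ge0$ holds on $\Omega$, hence on $\cl\Omega$. Taking $z=0$
we get $(L,y)\in((\cl\Omega)_0)^\sharp$. As this set is closed, it contains
$\cl\cM$.

$\bullet$ Conversely, let $(L,y)\in((\cl\Omega)_0)^\sharp$. Fix $x_0\in A_0$ and
$c\ge0$ with $F(x_0)-L(x_0)+y\leqq_K ck_0$. Given $x_1,\dots,x_n\in X$ with
$n\ge1$, and $\varepsilon>0$, put
\[
R:=\frac{c+\varepsilon}{\varepsilon},\qquad
B:=\conv\{0,\ x_0\pm Rx_1,\dots,x_0\pm Rx_n\}.
\]
The compact convex set $\{(x,L(x)-y-\varepsilon k_0,0):x\in B\}$ misses
$\cl\Omega$, so the two sets are strictly separated by some
$(x^*,y^*,z^*)\in X^*\times Y^*\times Z^*$. With $u^*:=x^*+y^*L$, the separation
gives
\begin{equation}\label{sep}
u^*(x)+y^*(v-L(x)+y)+z^*(z)>\max_Bu^*-\varepsilon y^*(k_0),
\quad\forall(x,v,z)\in\Omega .
\end{equation}
Since $\Omega+(\{0\}\times K\times S)\subset\Omega$, we have $y^*\in K^+$ and
$z^*\in S^+$. If $y^*=0$, then \eqref{sep} at $(x_0,F(x_0),0)$ gives
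$u^*(x_0)>\max_Bu^*$, although $x_0\in B$. So we may rescale and assume
$y^*\in\Delta$. At the same point, \eqref{sep} now gives
\[
R|u^*(x_j)|\le\max_Bu^*-u^*(x_0)<c+\varepsilon,\quad j=1,\dots,n.
\]
Moreover $\max_Bu^*\ge0$. Thus \eqref{sep} and Lemma \ref{lem:cert} yield
\begin{equation}\label{approx}
\bigl(L-u^*(\cdot)k_0,\ y+\varepsilon k_0\bigr)\in\cM
\quad\text{and}\quad |u^*(x_j)|<\varepsilon,\ j=1,\dots,n.
\end{equation}
Every neighborhood of $(L,y)$ contains such a pair, and \eqref{closure} follows.

$\bullet$ If \eqref{slice} holds, then $\cl\cM=(\cl(\Omega_0))^\sharp=\cE$ by
\eqref{closure}. If $\cE=\emptyset$, then $\cM=\emptyset$ too.

$\bullet$ Finally, let $\cE\ne\emptyset$ and let \eqref{slice} fail. The
inclusion $\supset$ in \eqref{slice} always holds, so there is
$(\bar x,\bar v)\in(\cl\Omega)_0\setminus\cl(\Omega_0)$. Separation provides a
continuous affine function $\psi(x,v)=y^*(v)-x^*(x)+r$ that is nonnegative on
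$\Omega_0$ and negative at $(\bar x,\bar v)$. Necessarily $y^*\in K^+$. By Lemma
\ref{lem:cert}$(i)$, some function of the same form, with its $Y^*$-component in
$\Delta$, is nonnegative on $\Omega_0$. After adding a small positive multiple
of it to $\psi$ and rescaling, we may assume $y^*\in\Delta$. Put
\[
\delta:=-\psi(\bar x,\bar v)>0,\qquad L:=x^*(\cdot)k_0,\qquad
y:=L(\bar x)-\bar v-\delta k_0 .
\]
Then $y^*(v-L(x)+y)=\psi(x,v)$, so $(L,y)\in\cE$. But
$\bar v-L(\bar x)+y\in-\inte K$, so $(L,y)\notin\cl\cM$ by \eqref{closure}.
\end{proof}

\begin{corollary}\label{cor:closed}
If $C$ is closed, $F$ is $K$-epi closed and $G$ is $S$-epi closed, then
{\rm(AR)} holds.
\end{corollary}

\begin{proof}
The set $\Omega$ is closed, so both sides of \eqref{slice} equal $\Omega_0$.
\end{proof}

If $y^*F$ is lsc for all weights $y^*$, then
$\epi_KF=\bigcap_{y^*\in\Delta}\{(x,v):y^*F(x)\le y^*(v)\}$ is closed. So
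Corollary \ref{cor:closed} contains \cite[Theorems 3.7 and 3.14]{DGLL}. It is
known that a closed epigraph does not force the scalarizations to be lsc (see,
e.g., \cite{HS}); Example \ref{ex:one} below is of this kind.

For a weight $y^*$, let $(\mathrm{AR}_{y^*})$ and $(\mathrm{NR}_{y^*})$ denote
the formulas (AR) and (NR) for the scalar objective $y^*F$, with $(\R,\R_+)$ in
place of $(Y,K)$.

\begin{corollary}\label{cor:one}
Let $X$ and $Y$ be finite-dimensional, and fix any
$y^*\in\Delta\cap\inte K^+$. Then {\rm(AR)} is equivalent to
$(\mathrm{AR}_{y^*})$.
\end{corollary}

\begin{proof}
Put $f:=y^*F$, and let $\Omega'$ be the image of $\Omega$ under
$(x,v,z)\mapsto(x,y^*(v),z)$. Proper convex functions on $X$ have affine
minorants, so $\cE$ and its scalar counterpart are nonempty. By Theorem
\ref{th:AR}, we must show that $\Omega$ satisfies \eqref{slice} if and only if
$\Omega'$ does.

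$\bullet$ Assume that $\Omega$ does, and let $(x,r)\in(\cl\Omega')_0$. Take a net
$(x_i,v_i,z_i)\in\Omega$ with $(x_i,y^*(v_i),z_i)\to(x,r,0)$, and write
$y^*=\sum_ju_j$ as in \eqref{basis}. Each $u_jF$ has an affine minorant, so each
net $u_j(v_i)$ is eventually bounded below. Their sum converges, so they are
eventually bounded, and a subnet of $(v_i)$ converges to some $v$ with
$y^*(v)=r$. Then $(x,v)\in(\cl\Omega)_0=\cl(\Omega_0)$, whence
$(x,r)\in\cl(\Omega'_0)$.

$\bullet$ Assume that $\Omega'$ does, and let $(x,v)\in(\cl\Omega)_0$. Then
$(x,y^*(v))\in\cl(\Omega_0')$, so $x\in\cl A_0$. Moving $(x,v)$ slightly towards
$(\hat x,F(\hat x))$ with $\hat x\in\ri A_0$, we see that it suffices to prove
$(x,v)\in\Omega_0$ when $x\in\ri A_0$. Take $\tilde x\in\ri D$ and, for
$0<s<1$, put
\[
x_s:=(1-s)x+s\tilde x\in\ri D,\qquad w_s:=(1-s)F(x)+sF(\tilde x)-F(x_s)\in K.
\]
By convexity, $r:=\lim_{s\downarrow0}f(x_s)$ exists and is finite. Since $x$ is
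feasible, $(x_s,f(x_s),sG(\tilde x))\in\Omega'$, so
$(x,r)\in(\cl\Omega')_0=\cl(\Omega_0')$. The restriction of $f$ to $A_0$ is
continuous at $x$, hence $r\ge f(x)$. It follows that $y^*(w_s)\to0$. Therefore
$w_s\to0$ and $F(x_s)\to F(x)$.

Now let $(x_i,v_i,z_i)\in\Omega$ converge to $(x,v,0)$, and let $u\in\Delta$. We
have $uF((1-s)x_i+s\tilde x)\le(1-s)u(v_i)+s\,uF(\tilde x)$, and the restriction
of $uF$ to $D$ is continuous at $x_s$. Hence
$uF(x_s)\le(1-s)u(v)+s\,uF(\tilde x)$. Letting $s\downarrow0$ gives
$uF(x)\le u(v)$ for all $u\in\Delta$, that is, $(x,v)\in\Omega_0$.
\end{proof}

We turn to (NR), where the decisive weights are the exposed ones. With each pair
$(y^*,x^*)\in\Delta\times X^*$ we associate the scalar problem
\[
p(y^*,x^*):=\inf\{y^*F(x)-x^*(x):x\in A_0\}.
\]

\begin{definition}
Let $p:=p(y^*,x^*)$ be finite. A \emph{multiplier} for $(y^*,x^*)$ is an element
$z^*\in S^+$ such that $y^*F-x^*+z^*G\ge p$ on $D$. The pair $(y^*,x^*)$ is
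\emph{tight} if there are $(L,y)\in\cL(X,Y)\times Y$, points $x_n\in A_0$ and
real numbers $\varepsilon_n\to0$ such that
\begin{equation}\label{tight}
y^*L=x^*,\qquad y^*(y)=-p,\qquad F(x_n)-L(x_n)+y\leqq_K\varepsilon_nk_0,
\quad\forall n .
\end{equation}
\end{definition}

Clearly, $(\mathrm{NR}_{y^*})$ says that all pairs $(y^*,x^*)$ with finite value
have multipliers. Applying $y^*$ in \eqref{tight} shows that $(x_n)$ is a
minimizing sequence. Tightness thus asks for a minimizing sequence along which
the other scalarizations stay under control. It depends only on $F+I_A$, and it
can be recognized as follows.

\begin{lemma}\label{lem:tight}
Let $p:=p(y^*,x^*)$ be finite.

\noindent$(i)$ If the infimum $p$ is attained, then $(y^*,x^*)$ is tight.

\noindent$(ii)$ If $\dim Y<\infty$, $y^*\in\inte K^+$ and $F$ splits on $A$, then
$(y^*,x^*)$ is tight.

\noindent$(iii)$ Let $\dim Y<\infty$, let $K$ be polyhedral, and let $y^*$ be a
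vertex of $\Delta$. Then $(y^*,x^*)$ is tight if and only if there are a
minimizing sequence $(x_n)$ and a continuous affine function $g$ with
$F(x_n)\leqq_Kg(x_n)k_0$ for all $n$. If $\dim X<\infty$, this holds if and only
if $\|F(x_n)\|=O(1+\|x_n\|)$ for some minimizing sequence.
\end{lemma}

\begin{proof}
Put $h:=x^*+p$, so that $h\le y^*F$ on $A_0$. The first two conditions in
\eqref{tight} say that $y^*(L(\cdot)-y)=h$.

$(i)$ For a minimizer $\bar x$, take $L:=x^*(\cdot)k_0$,
$y:=L(\bar x)-F(\bar x)$, $x_n:=\bar x$ and $\varepsilon_n:=0$.

$(ii)$ Write $y^*=\sum_ju_j$ as in \eqref{basis} and split $h=\sum_jh_j$
accordingly. Define $(L,y)$ by $u_j(L(\cdot)-y)=h_j$ for all $j$. For a
minimizing sequence $(x_n)$ put $w_n:=F(x_n)-L(x_n)+y$. The numbers $u_j(w_n)$
are nonnegative and their sum tends to $0$. Hence $w_n\to0$, and \eqref{tight}
holds with $\varepsilon_n:=\max_{u\in\Delta}u(w_n)$.

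$(iii)$ Let $e_1=y^*,e_2,\dots,e_m$ be the vertices of $\Delta$. Assume
\eqref{tight}. Along a subsequence, $\max_je_jL(x_n)$ is attained at a fixed
index $j$, and we can take $g:=e_jL+c$ with a large constant $c$.

Conversely, let $(x_n)$ and $g$ be given. Choose $k\in K$ with $e_1(k)=0$ and
$e_j(k)\ge1$ for $j\ge2$, and define $(L,y)$ by
\[
L(x)-y=h(x)k_0+(g(x)-h(x))k .
\]
Put $w_n:=F(x_n)-L(x_n)+y$. Then $\varepsilon_n:=e_1(w_n)=y^*F(x_n)-h(x_n)$ is
nonnegative and tends to $0$. Since $g(x_n)\ge y^*F(x_n)\ge h(x_n)$, for $j\ge2$
we get $e_j(w_n)\le(g(x_n)-h(x_n))(1-e_j(k))\le0$. So \eqref{tight} holds.

Finally, let $X=\R^d$. Each $e_jF$ has an affine minorant and the $e_j$ span
$Y^*$, so the bound $F(x_n)\leqq_Kg(x_n)k_0$ implies
$\|F(x_n)\|=O(1+\|x_n\|)$. The latter estimate gives in turn
$F(x_n)\leqq_Kc(1+\|x_n\|_\infty)k_0$ for some $c$. Along a subsequence,
$\|x_n\|_\infty$ is a fixed coordinate of $x_n$ with a fixed sign, and this
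provides $g$.
\end{proof}

We consider two qualification conditions:
\begin{itemize}
\item[] $(\mathrm{Q})$\quad every tight pair $(y^*,x^*)$ has a multiplier;
\item[] $(\mathrm{Q}_{\exp})$\quad every tight pair $(e,x^*)$ with $e$ exposed has
a multiplier.
\end{itemize}

\begin{theorem}[Characterization of the non-asymptotic representation]
\label{th:NR}
One always has
\[
(\mathrm{Q})\ \Longrightarrow\ (\mathrm{NR})\ \Longrightarrow\ (\mathrm{Q}_{\exp}).
\]
If $K$ is finitely exposed and $F$ splits on $A$, the three statements are
equivalent.
\end{theorem}

\begin{proof}
$\bullet$ $[(\mathrm{Q})\Rightarrow(\mathrm{NR})]$ Let $(L,y)\in\cE$. Following
the scalarization of \cite{GW}, put
\[
\mu:=\inf\{t\in\R: F(x)-L(x)+y\leqq_Ktk_0\text{ for some }x\in A_0\},
\qquad y':=y-\mu k_0 .
\]
Then $0\le\mu<\infty$. Every element of $-\inte K$ lies below $-\delta k_0$ for
some $\delta>0$, so the definition of $\mu$ gives $(L,y')\in\cE$. By Lemma
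\ref{lem:cert}$(i)$, some weight $y^*$ satisfies $y^*(F(x)-L(x)+y')\ge0$ on
$A_0$. There are also $x_n\in A_0$ with $F(x_n)-L(x_n)+y'\leqq_Kk_0/n$. Hence
$p(y^*,y^*L)=-y^*(y')$ and the pair $(y^*,y^*L)$ is tight. A multiplier $z^*$
for it satisfies
\[
y^*(F(x)-L(x)+y)+z^*G(x)\ge\mu\ge0,\quad\forall x\in D.
\]
So $(L,y)\in\cM$ by Lemma \ref{lem:cert}$(ii)$.

$\bullet$ $[(\mathrm{NR})\Rightarrow(\mathrm{Q}_{\exp})]$ Let $e$ be exposed by
$k\in K$, and let $(e,x^*)$ be tight, with $L,y,x_n,\varepsilon_n$ as in
\eqref{tight}. Since $e(k)=0$, we have $e(F(x)-L(x)+y-k)\ge0$ on $A_0$. Thus
$(L,y-k)\in\cE=\cM$, and there are $y^*\in\Delta$ and $z^*\in S^+$ with
\begin{equation}\label{shift}
y^*(F(x)-L(x)+y-k)+z^*G(x)\ge0,\quad\forall x\in D.
\end{equation}
As $z^*G(x_n)\le0$, taking $x=x_n$ gives $y^*(k)\le\varepsilon_n$ for all $n$.
So $y^*(k)\le0$, which forces $y^*=e$. Now \eqref{shift} says that $z^*$ is a
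multiplier for $(e,x^*)$.

$\bullet$ $[(\mathrm{Q}_{\exp})\Rightarrow(\mathrm{Q})]$ Assume that $K$ is
finitely exposed and that $F$ splits on $A$. Let $(y^*,x^*)$ be tight, with
$p,L,y,x_n,\varepsilon_n$ as in \eqref{tight}, and put
$w_n:=F(x_n)-L(x_n)+y$. Write $y^*=\sum_{j=1}^mt_je_j$ with exposed weights
$e_j$, $t_j>0$ and $\sum_jt_j=1$. There are continuous affine functions
$h_j=x_j^*+p_j$ such that
\begin{equation}\label{dec}
x^*+p=\sum_jt_jh_j\ \text{ on }X,\qquad h_j\le e_jF\ \text{ on }A_0 .
\end{equation}
We claim that each pair $(e_j,x_j^*)$ is tight. We have
$0\le y^*(w_n)\le\varepsilon_n$ and
\[
\sum_jt_j\,(e_jF-h_j)(x_n)=y^*(w_n),\qquad
\sum_jt_j\,\bigl(\varepsilon_n-e_j(w_n)\bigr)=\varepsilon_n-y^*(w_n).
\]
All the terms of both sums are nonnegative. Consequently, for each $j$,
\begin{equation}\label{lim}
(e_jF-h_j)(x_n)\to0\qquad\text{and}\qquad e_j(w_n)\to0 .
\end{equation}
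In particular $p_j=p(e_j,x_j^*)$. Define $(L_j,y_j)\in\cL(X,Y)\times Y$ by
\[
L_j(x)-y_j=L(x)-y+\bigl[h_j(x)-e_j(L(x)-y)\bigr]k_0 .
\]
Then $e_jL_j=x_j^*$, $e_j(y_j)=-p_j$, and
\[
F(x_n)-L_j(x_n)+y_j=w_n+\bigl[(e_jF-h_j)(x_n)-e_j(w_n)\bigr]k_0 .
\]
Here $w_n\leqq_K\varepsilon_nk_0$, and the bracket tends to $0$ by \eqref{lim}.
This proves the claim.

By $(\mathrm{Q}_{\exp})$ there are $z_j^*\in S^+$ with $e_jF+z_j^*G\ge h_j$ on
$D$. In view of \eqref{dec}, $\sum_jt_jz_j^*$ is a multiplier for $(y^*,x^*)$.
\end{proof}

Each of the conditions $(c_1)$--$(c_3)$ of \cite[Theorems 3.9 and 3.15]{DGLL}
implies $(\mathrm{NR}_{y^*})$ for all weights \cite[Lemma 3.8]{DGLL}, and hence
(Q). So Theorem \ref{th:NR} contains these two theorems, for every $K$. The next
corollaries make the new conditions explicit.

\begin{corollary}[Polyhedral orderings]\label{cor:poly}
Let $X$ and $Y$ be finite-dimensional, let $K$ be polyhedral, and let
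$e_1,\dots,e_m$ be the vertices of $\Delta$. Then {\rm(NR)} holds if and only if
a multiplier exists for each pair $(e_j,x^*)$ that has a finite value and a
minimizing sequence with $\|F(x_n)\|=O(1+\|x_n\|)$. In particular, if
$\|F(x)\|\le c(1+\|x\|)$ on $A_0$ for some $c$, then {\rm(NR)} holds if and only
if $(\mathrm{NR}_{e_1}),\dots,(\mathrm{NR}_{e_m})$ hold.
\end{corollary}

\begin{proof}
Combine Theorem \ref{th:NR} with Lemmas \ref{lem:split} and
\ref{lem:tight}$(iii)$.
\end{proof}

\begin{corollary}\label{cor:int}
Let $\dim Y<\infty$, let $K$ be finitely exposed, and let $F$ split on $A$. Then
{\rm(NR)} implies $(\mathrm{NR}_{y^*})$ for all $y^*\in\Delta\cap\inte K^+$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{th:NR} with Lemma \ref{lem:tight}$(ii)$.
\end{proof}

If a single scalarization grows superlinearly, (NR) becomes a local property of
the constraints. Let $N_A(\bar x)$ be the normal cone to $A$ at $\bar x$. The
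\emph{basic constraint qualification} (BCQ) requires that for all $\bar x\in A$
and $x^*\in N_A(\bar x)$ there be $z^*\in S^+$ with $z^*G(x)\ge x^*(x-\bar x)$
for all $x\in C\cap\dom G$. For linear semi-infinite systems this is the locally
Farkas--Minkowski property \cite{GL}.

\begin{corollary}\label{cor:bcq}
Let $X$ be a reflexive Banach space, let $A$ be closed, and let $F\colon X\to Y$
be continuous. Assume that, for one weight $u$, $uF(x)/\|x\|\to+\infty$ as
$\|x\|\to\infty$ in $A$. Then {\rm(BCQ)} implies {\rm(NR)}. If $F$ is G\^ateaux
differentiable at the points of $A$, the two are equivalent.
\end{corollary}

\begin{proof}
Assume (BCQ) and let $(y^*,x^*)$ be tight. Applying $u$ in \eqref{tight} shows
that the minimizing sequence $(x_n)$ is bounded. By reflexivity, $p(y^*,x^*)$ is
attained at some $\bar x\in A$. The subdifferential sum rule gives
$x^*=x_1^*+x_2^*$ with $x_1^*\in\partial(y^*F)(\bar x)$ and
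$x_2^*\in N_A(\bar x)$. Let $z^*$ correspond to $x_2^*$ by (BCQ). Then
$y^*F(x)-y^*F(\bar x)+z^*G(x)\ge x^*(x-\bar x)$ on $D$, so $z^*$ is a
multiplier. Thus (Q) holds, and so does (NR).

Conversely, assume (NR) and differentiability, and let $x^*\in N_A(\bar x)$. Put
$L:=F'(\bar x)+x^*(\cdot)k_0$ and $y:=L(\bar x)-F(\bar x)$. By $K$-convexity,
$F(x)-L(x)+y\in K$ on $A$, so $(L,y)\in\cE=\cM$. Inequality \eqref{cert} becomes
\[
y^*\bigl(F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\bigr)-x^*(x-\bar x)+z^*G(x)\ge0,
\quad\forall x\in D.
\]
Apply it at $\bar x+s(x-\bar x)$, where $z^*G$ is at most $s\,z^*G(x)$. Dividing
by $s$ and letting $s\downarrow0$, we obtain $z^*G(x)\ge x^*(x-\bar x)$.
\end{proof}

The following example shows that (NR) may hold when the scalar formula fails for
each of the objectives.

\begin{example}\label{ex:hyp}
Let $X=C=Y=\R^2$, $K=\R^2_+$ and $k_0=(1,1)$. Let $Z=\R^{]0,\infty[}$, with the
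product topology and the nonnegative cone $S$, and put
\[
F(\xi,\eta):=(\xi^2,\eta^2),\qquad G(\xi,\eta):=(2s-s^2\xi-\eta)_{s>0}.
\]
Then $A=\{(\xi,\eta):\xi>0,\ \xi\eta\ge1\}$. At the boundary point $(1/s,s)$ the
constraint of index $s$ is active, and its gradient $-(s^2,1)$ generates the
normal cone. So (BCQ) holds, and Corollary \ref{cor:bcq} with $u=(1/2,1/2)$
gives (NR).

On the other hand, $\inf_A(\eta^2+\eta)=0$. The elements of $S^+$ are the
finitely supported families $\lambda\ge0$, and the Lagrangian
\[
\eta^2+\eta+\sum_s\lambda_s(2s-s^2\xi-\eta)
\]
is unbounded below in $\xi$ unless $\lambda=0$. For $\lambda=0$ its infimum is
$-1/4$, so there is a duality gap. In the same way, $\inf_A(\xi^2+\xi)=0$ has
dual value $-1/4$. Hence $(\mathrm{NR}_e)$ fails for both $e=(1,0)$ and
$e=(0,1)$. In particular, none of the conditions $(c_1)$--$(c_3)$ of \cite{DGLL}
holds, and the growth restriction in Corollary \ref{cor:poly} is essential.
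\end{example}

In the next example exactly one weight misbehaves.

\begin{example}\label{ex:one}
Let $2\le\dim Y<\infty$, let $K$ be arbitrary, and let $e$ be an extreme point of
$\Delta$. For $j\ge1$, the compact set
$\Delta_j:=\conv\{u\in\Delta:\|u-e\|\ge1/j\}$ does not contain $e$. There is
$k_j\in K$ with
\[
e(k_j)\le2^{-j}\qquad\text{and}\qquad u(k_j)\ge1,\quad\forall u\in\Delta_j .
\]
Indeed, if $\Delta_j=\emptyset$ take $k_j=0$. Otherwise $e$ lies outside the
closed convex set $2^{-j}\Delta_j+K^+$, since an equality
$e=2^{-j}u+(1-2^{-j})u'$ with $u,u'\in\Delta$ forces $u=e$. Separation gives
$k\in K$ with $0\le e(k)<2^{-j}\min_{u\in\Delta_j}u(k)$, and we rescale $k$.

Take $X=C=\R^2$, $Z=\R$, $S=\R_+$, $G(\xi,\eta):=\xi$, and
\[
F(\xi,\eta):=\sum_{j\ge1}(|\eta|-j\xi)_+\,k_j\quad\text{on}\quad
\dom F:=\{(\xi,\eta):\xi>0\}\cup\{(0,0)\}.
\]
The sum is locally finite for $\xi>0$, the map $F$ is $K$-convex, and
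$A_0=\{0\}$. On $\dom F$ we have $eF(\xi,\eta)\le|\eta|$. For a weight $u\ne e$
we have $\sum_ju(k_j)=\infty$. Keeping finitely many terms of the sum, we find
for each $\beta\ge0$ a number $\lambda\ge0$ with
\begin{equation}\label{super}
uF(\xi,\eta)\ge\beta|\eta|-\lambda\xi\quad\text{on }\dom F .
\end{equation}
We draw three conclusions.

$\bullet$ Suppose that points of $\epi_KF$ converge to $(0,\eta,v)$. Then
$v\in K$, and \eqref{super} gives $u(v)\ge\beta|\eta|$ for all $\beta$, so
$\eta=0$. Hence $F$ is $K$-epi closed and (AR) holds by Corollary
\ref{cor:closed}. However, for $|\beta|>1$ and all $\alpha,\lambda$, the function
$eF-\alpha\xi-\beta\eta+\lambda\xi$ is unbounded below on the line $\xi=1$. So
the right-hand side of $(\mathrm{AR}_e)$ lies in $\R\times[-1,1]\times\R$, while
the left-hand side is $\R^2\times\R_+$. Thus (AR) holds and $(\mathrm{AR}_e)$
fails.

$\bullet$ All pairs have value $0$, and they are tight by Lemma
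\ref{lem:tight}$(i)$. By \eqref{super}, $(\mathrm{NR}_u)$ holds for all $u\ne e$,
whereas $(e,(0,2))$ has no multiplier. If $e$ is exposed, (NR) therefore fails.
So no exposed weight can be left out of $(\mathrm{Q}_{\exp})$, and the converse
of Corollary \ref{cor:int} is false.

$\bullet$ Let $e$ not be exposed, and let $(L,y)\in\cE$, that is,
$y\notin-\inte K$. The maximum of $u(y)$ over $u\in\Delta$ is nonnegative, and it
is attained at some $u\ne e$. A multiplier for $(u,uL)$ gives \eqref{cert}. So
(NR) holds although (Q) fails.
\end{example}

The last phenomenon occurs for every cone that is not finitely exposed, whatever
the dimension of $Y$.

\begin{theorem}[Characterization of the ordering cones]\label{th:cones}
The following statements about $(Y,K)$ are equivalent:

\noindent$(i)$ $K$ is finitely exposed;

\noindent$(ii)$ {\rm(NR)} is equivalent to {\rm(Q)} for all $X,Z,S$ and all convex
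data $(F,G,C)$ such that $A_0\neq\emptyset$ and $F$ splits on $A$.
\end{theorem}

\begin{proof}
Theorem \ref{th:NR} gives $(i)\Rightarrow(ii)$. Assume that $(i)$ fails.

$\bullet$ We first find a convex set $\Gamma\subsetneq\Delta$ that contains, for
each $y\in Y$, a maximizer of $u\mapsto u(y)$ on $\Delta$. If some extreme point
$e$ of $\Delta$ is not exposed, take $\Gamma:=\Delta\setminus\{e\}$. Otherwise let
$\Gamma$ be the convex hull of the exposed weights. It differs from $\Delta$ and
contains all the extreme points, and a continuous linear function attains its
maximum on $\Delta$ at an extreme point. In both cases,
\begin{equation}\label{bdry}
y\notin-\inte K\ \Longrightarrow\ u(y)\ge0\ \text{ for some }u\in\Gamma .
\end{equation}

$\bullet$ Let $X$ be the space of finitely supported real families
$x=(x_w)_{w\in Y}$ with the norm $\sum_w|x_w|$, and let $C$ be its nonnegative
cone. Let $Z:=\R^\Gamma$, with the product topology and the nonnegative cone
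$S$. Define linear, not necessarily continuous, maps by
\[
F(x):=-\sum_wx_w\,w,\qquad
G(x):=\Bigl(\sum_wx_w\bigl(1+u(w)_+\bigr)\Bigr)_{u\in\Gamma}.
\]
Then $A=\{0\}$, so $F$ splits on $A$ by Lemma \ref{lem:split}.

$\bullet$ Let $(L,y)\in\cE$, that is, $y\notin-\inte K$. Take $u\in\Gamma$ as in
\eqref{bdry} and put $\lambda:=\max\{1,\|uL\|\}$. For $x\in C$,
\[
u(F(x)-L(x)+y)+\lambda G(x)_u\ge
\sum_wx_w\bigl(-u(w)-\|uL\|+\lambda+\lambda u(w)_+\bigr)\ge0 .
\]
This is an inequality of the form \eqref{cert}. Hence (NR) holds.

$\bullet$ Take $y^*\in\Delta\setminus\Gamma$. The pair $(y^*,0)$ is tight and has
value $0$. Suppose that it has a multiplier. This multiplier is given by
finitely many $u_j\in\Gamma$ and $\lambda_j\ge0$, and testing it on the unit
vectors of $X$ yields
\[
y^*(w)\le\sum_j\lambda_j\bigl(1+u_j(w)_+\bigr),\quad\forall w\in Y.
\]
Replace $w$ by $tw$, divide by $t$ and let $t\to+\infty$. We get
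$y^*(w)\le\sum_j\lambda_ju_j(w)_+$ for all $w$. The right-hand side is the
support function of the compact convex set $\sum_j[0,\lambda_j]u_j$, so
$y^*=\sum_j\mu_ju_j$ with $\mu_j\ge0$. Evaluation at $k_0$ gives
$\sum_j\mu_j=1$. Thus $y^*\in\Gamma$, a contradiction. So (Q) fails, and $(ii)$
fails with it.
\end{proof}

The splitting assumption cannot be removed from Theorem \ref{th:NR} either.

\begin{example}
Let $\ell$ be a discontinuous linear functional on a normed space $X_1$. Take
$X=C=X_1\times\R$, $K=\R^2_+$, $k_0=(1,1)$, $S=\R_+$,
$F(x,t):=(\ell(x),-\ell(x))$ and $G(x,t):=t^2$. For the two exposed weights all
values $p(e,x^*)$ equal $-\infty$, so $(\mathrm{Q}_{\exp})$ holds vacuously. For
$L(x,t):=(t,t)$ we have $(L,0)\in\cE$. At $x=0$, inequality \eqref{cert} would
read $-t+z^*t^2\ge0$ for all $t$, which is impossible. So (NR) fails.
\end{example}

\section{Farkas-type results for convex vector systems}

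For $(L,y)\in\cL(X,Y)\times Y$ consider the following assertions. The last three
are labelled as in \cite{DGLL}.
\begin{itemize}
\item[$(b_0)$] There are nets $u_i^*\to0$ in $X^*$, $\varepsilon_i\to0$ in $\R$,
and $(z_i^*)\subset S^+$ such that, for all $i$ and all $x\in D$,
\[
F(x)-L(x)+y+\bigl(z_i^*G(x)+u_i^*(x)+\varepsilon_i\bigr)k_0\notin-\inte K.
\]
\item[$(b_1)$] $F(x)-L(x)+y\notin-\inte K$ for all $x\in A_0$.
\item[$(b_2)$] For some $T\in\cL_+(S,K)$, $F(x)+TG(x)-L(x)+y\notin-\inte K$ for
all $x\in D$.
\item[$(b_3)$] Condition \eqref{weak} holds.
\end{itemize}

\begin{theorem}[Characterization of the asymptotic Farkas lemma]
Let $\cE\ne\emptyset$. Then $(b_1)\Leftrightarrow(b_0)$ holds for all $(L,y)$ if
and only if \eqref{slice} holds.
\end{theorem}

\begin{proof}
Assertion $(b_1)$ means that $(L,y)\in\cE$. Assertion $(b_0)$ implies
$(L-u_i^*(\cdot)k_0,\,y+\varepsilon_ik_0)\in\cM$, and so $(L,y)\in\cl\cM$.
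Conversely, if $(L,y)\in\cl\cM$, then \eqref{closure}, \eqref{approx} and Lemma
\ref{lem:cert}$(ii)$ give $(b_0)$, with nets indexed by the finite subsets of $X$
and the numbers $\varepsilon>0$. It remains to apply Theorem \ref{th:AR}.
\end{proof}

\begin{theorem}[Characterization of the stable Farkas lemma]
The assertions $(b_2)$ and $(b_3)$ are always equivalent. If $K$ is finitely
exposed and $F$ splits on $A$, then $(b_1)\Leftrightarrow(b_2)$ holds for all
$(L,y)$ if and only if $(\mathrm{Q}_{\exp})$ holds. If moreover \eqref{slice}
holds, then $(\mathrm{Q}_{\exp})$ is also equivalent to the closedness of $\cM$.
\end{theorem}

\begin{proof}
The assertions $(b_1)$, $(b_2)$ and $(b_3)$ say that $(L,y)$ belongs to $\cE$,
$\cM$ and $\cM^w$, respectively. The three claims follow, in this order, from
Lemma \ref{lem:cert}$(ii)$, Theorem \ref{th:NR} and Theorem \ref{th:AR}.
\end{proof}

\section{Optimality conditions with prescribed weights}

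A point $\bar x\in A_0$ is a \emph{weak solution} of (VOP) if
$F(x)-F(\bar x)\notin-\inte K$ for all $x\in A_0$. Let $\Delta(\bar x)$ be the
set of weights $y^*$ such that $\bar x$ minimizes $y^*F$ on $A_0$. At a weak
solution, (NR) and Lemma \ref{lem:cert} provide a multiplier for \emph{some}
weight in $\Delta(\bar x)$. Theorem \ref{th:NR} provides one for \emph{each} of
them, and in particular for a strictly positive weight whenever
$\Delta(\bar x)$ contains one.

\begin{theorem}[Optimality conditions]\label{th:opt}
Assume {\rm(Q)}. Alternatively, assume that $K$ is finitely exposed, that $F$
splits on $A$, and that $(\mathrm{Q}_{\exp})$ holds. For $\bar x\in A_0$ the
following statements are equivalent:

\noindent$(i)$ $\bar x$ is a weak solution of {\rm(VOP)};

\noindent$(ii)$ $\Delta(\bar x)\ne\emptyset$;

\noindent$(iii)$ for some $T\in\cL_+(S,K)$,
$F(x)+TG(x)-F(\bar x)\notin-\inte K$ for all $x\in D$.

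\noindent Moreover, for every $y^*\in\Delta(\bar x)$ one can choose $T$ in $(iii)$
of rank at most one, with $TG(\bar x)=0$, and such that $\bar x$ minimizes
$y^*(F+TG)$ on $D$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:NR}, (Q) holds in both cases. Lemma \ref{lem:cert}$(i)$ gives
$(i)\Leftrightarrow(ii)$, and the inclusion $\cM\subset\cE$ gives
$(iii)\Rightarrow(i)$. Let $y^*\in\Delta(\bar x)$. The pair $(y^*,0)$ is tight by
Lemma \ref{lem:tight}$(i)$, so some $z^*\in S^+$ satisfies
$y^*F+z^*G\ge y^*F(\bar x)$ on $D$. Evaluation at $\bar x$ shows that
$z^*G(\bar x)=0$. The operator $T:=z^*(\cdot)k_0$ has all the required
properties.
\end{proof}

The dual problem (DVOP) considered in \cite{BGW,DGLL} asks for the weakly maximal
values $y$ among the pairs $(T,y)\in\cL_+(S,K)\times Y$ such that
$F(x)+TG(x)-y\notin-\inte K$ for all $x\in D$.

\begin{corollary}[Strong duality]
Under the assumptions of Theorem \ref{th:opt}, for each weak solution $\bar x$ of
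{\rm(VOP)} there is $T$ such that $(T,F(\bar x))$ solves {\rm(DVOP)}.
\end{corollary}

\begin{proof}
With $T$ as in Theorem \ref{th:opt}$(iii)$, the pair $(T,F(\bar x))$ is dual
feasible. Suppose that a dual feasible pair $(T',y)$ satisfies
$y-F(\bar x)\in\inte K$. Since $T'G(\bar x)\in-K$, we get
$F(\bar x)+T'G(\bar x)-y\in-\inte K$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bot} R.I. Bo\c t, \emph{Conjugate Duality in Convex Optimization},
Springer, Berlin, 2010.

\bibitem{BGW} R.I. Bo\c t, S.-M. Grad, and G. Wanka, \emph{Duality in Vector
Optimization}, Springer, Berlin, 2009.

\bibitem{DGLL} N. Dinh, M.A. Goberna, D.H. Long, and M.A. L\'opez,
\emph{Characterizing weak solutions for vector optimization problems},
arXiv:1602.03367, 2016. (Statement numbers refer to this preprint. See also, by
the same authors, \emph{New Farkas-type results for vector-valued functions: a
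non-abstract approach}, J. Optim. Theory Appl., 182 (2019), pp.~4--29.)

\bibitem{DGLM} N. Dinh, M.A. Goberna, M.A. L\'opez, and T.H. Mo,
\emph{Farkas-type results for vector-valued functions with applications},
J. Optim. Theory Appl., 173 (2017), pp.~357--390.

\bibitem{DL1} N. Dinh and D.H. Long, \emph{Sectional convexity of epigraphs of
conjugate mappings with applications to robust vector duality},
arXiv:1910.10522, 2019.

\bibitem{DL2} N. Dinh and D.H. Long, \emph{New representations of epigraphs of
conjugate mappings and Lagrange, Fenchel--Lagrange duality for vector
optimization problems}, arXiv:2105.13299, 2021.

\bibitem{DL3} N. Dinh and D.H. Long, \emph{A perturbation approach to vector
optimization problems: Lagrange and Fenchel--Lagrange duality},
arXiv:2105.14312, 2021.

\bibitem{FLN} D.H. Fang, C. Li, and K.F. Ng, \emph{Constraint qualifications for
extended Farkas's lemmas and Lagrangian dualities in convex infinite
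programming}, SIAM J. Optim., 20 (2009), pp.~1311--1332.

\bibitem{GW} C. Gerth and P. Weidner, \emph{Nonconvex separation theorems and
some applications in vector optimization}, J. Optim. Theory Appl., 67 (1990),
pp.~297--320.

\bibitem{GL} M.A. Goberna and M.A. L\'opez, \emph{Linear Semi-Infinite
Optimization}, Wiley, Chichester, 1998.

\bibitem{HR} G. Haeser and A. Ramos, \emph{Constraint qualifications for
Karush--Kuhn--Tucker conditions in multiobjective optimization}, J. Optim.
Theory Appl., 187 (2020), pp.~469--487.

\bibitem{Ham} A.H. Hamel, \emph{A duality theory for set-valued functions I:
Fenchel conjugation theory}, Set-Valued Var. Anal., 17 (2009), pp.~153--182.

\bibitem{HL} A.H. Hamel and A. L\"ohne, \emph{Lagrange duality in set
optimization}, arXiv:1207.4433, 2012.

\bibitem{HS} F. Heyde and C. Schrage, \emph{Continuity of convex set-valued maps
and a fundamental duality formula for set-valued optimization},
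arXiv:1112.1315, 2011.

\bibitem{Roc} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, Princeton, 1970.

\bibitem{SV} O. Stein and M. Volk, \emph{Generalized polarity and weakest
constraint qualifications in multiobjective optimization}, J. Optim. Theory
Appl. (2023), doi:10.1007/s10957-023-02256-7.

\bibitem{Zal} C. Z\u alinescu, \emph{Convex Analysis in General Vector Spaces},
World Scientific, River Edge, 2002.

\end{thebibliography}
\end{document}
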